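# A short proof of the Pitman–Yor posterior for disclosure risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** A standard measure of the risk of publishing a microdata sample is the number $\tau_1$ of records that are unique both in the sample and in the population. Under a Pitman–Yor prior with fixed discount $\alpha\in[0,1)$ and scale $\theta>-\alpha$, Favaro, Panero and Rigon showed that the posterior distribution of $\tau_1$ is a generalized factorial mixture of general hypergeometric distributions, and they gave its mean. Their proof evaluates all posterior moments. We give a short proof of the whole theorem, starting from the predictive distribution of the prior. The posterior distribution and the hypergeometric distributions satisfy one-step recursions governed by the same bidiagonal matrix. The mixture formula is the definition of the generalized factorial coefficients, evaluated at that matrix.

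**MSC2020 subject classifications:** Primary 62F15; secondary 60C05, 62G05.

**Keywords and phrases:** Bayesian nonparametrics, disclosure risk, generalized factorial coefficient, hypergeometric distribution, Pitman–Yor process prior.

## 1. Introduction

Before a sample of microdata is made public, the agency that holds it must judge how easily its records could be traced back to individuals. Suppose that $n$ units are sampled from a population of $N$ units, and that units are grouped into cells according to their identifying variables. A unit that is alone in its cell in the sample is called a sample unique. If it is also alone in the population, then anyone who knows its identifying variables can find its record. The number $\tau_1$ of such units is a classical measure of disclosure risk (Bethlehem et al. [3], Skinner et al. [14]). It depends on the $N-n$ unobserved units, and so it has to be estimated.

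Samuels [13] estimated $\tau_1$ under a Dirichlet process prior. Favaro et al. [7] replaced this prior with the Pitman–Yor process, in order to accommodate heavy tails, and obtained the entire posterior distribution of $\tau_1$. Their proof builds on the conditional formulae for Gibbs-type partitions of Favaro et al. [6]. It computes the posterior moments of every order, and recognizes them as those of a mixture of hypergeometric distributions. Closely related results appear in the species-sampling literature. Bacallado et al. [1] study the number of observed species that reappear with a given frequency in a further sample. Balocchi et al. [2] give compound binomial and hypergeometric representations of several Pitman–Yor posteriors. Among their functionals is the number of species of a given sample frequency that are observed again, which for frequency one is equivalent to $\tau_1$.

In this paper, we prove the theorem of Favaro et al. [7, Theorem 1], for the full range of the parameters, by revealing the unobserved units one at a time. The proof has three steps: i) the predictive distribution gives a one-step recursion for the law of the number of sample uniques not yet matched; ii) Pascal's rule gives a recursion, with the same matrix $Q$, for the hypergeometric distributions; iii) substituting $Q$ into the polynomial identity that defines the generalized factorial coefficients expresses the solution of the first recursion through that of the second.

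The device in step i), writing the evolution of an urn as a polynomial in a single operator, is known. See Pouyanne [12, Section 4] for Pólya processes, and Dietz and Sethuraman [5] for Markov chains with kernels of the same form. The defining identity in step iii) is also used in [7], at scalar arguments. Our contribution is to use it at the matrix $Q$, where together with step ii) it yields the posterior probabilities directly. We have not seen this argument elsewhere.

Section 2 sets out the model and states the theorem, and Section 3 compares the two proofs. The complete proof is in Appendix A. Appendix B, on which the proof does not depend, gives an interpretation of the mixing variable.

## 2. Bayesian nonparametric inference for $\tau_1$

### 2.1. The Pitman–Yor sampling model

Fix $\alpha\in[0,1)$, $\theta>-\alpha$ and a non-atomic distribution $\nu$. Let $P_{\alpha,\theta}$ be the Pitman–Yor process with these parameters (Pitman [9], Pitman and Yor [11]), and let $X_1,X_2,\dots$ be conditionally independent with distribution $P_{\alpha,\theta}$. The law of this sequence is described by its predictive distribution (Pitman [9], [10, Chapter 3]). Namely, $X_1\sim\nu$, and if $X_1,\dots,X_\ell$ take $k$ distinct values $Z_1^*,\dots,Z_k^*$ with frequencies $n_1,\dots,n_k$, then

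$$
\mathbb P(X_{\ell+1}\in\cdot\mid X_1,\dots,X_\ell)=\frac{\theta+k\alpha}{\theta+\ell}\,\nu(\cdot)+\sum_{i=1}^k\frac{n_i-\alpha}{\theta+\ell}\,\delta_{Z_i^*}(\cdot). \tag{1}
$$

We use only one consequence of (1): a value that occurs exactly once among $X_1,\dots,X_\ell$ is taken by $X_{\ell+1}$ with conditional probability $(1-\alpha)/(\theta+\ell)$.

### 2.2. The posterior distribution of $\tau_1$

For $1\le n<N$, the population is $(X_1,\dots,X_N)$ and the sample is $(X_1,\dots,X_n)$. The sample uniques are the values that occur exactly once in the sample, and $\tau_1$ counts those that do not occur among $X_{n+1},\dots,X_N$.

Write $(t)_{(u)}=t(t+1)\cdots(t+u-1)$, with $(t)_{(0)}=1$. For real $a$ and integer $k$, let $\binom ak=a(a-1)\cdots(a-k+1)/k!$ if $k\ge0$, and $\binom ak=0$ if $k<0$. For $r\geq1$, the generalized factorial coefficients $\mathscr C(r,u;b)$ are defined by the following identity between polynomials in $t$ (Charalambides [4, Chapter 2]):

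$$
(bt)_{(r)}=\sum_{u=1}^r\mathscr C(r,u;b)\,(t)_{(u)}. \tag{2}
$$

Newton's forward difference formula, applied to $s\mapsto(-bs)_{(r)}$, gives the equivalent expression $\mathscr C(r,u;b)=\sum_{i=0}^u(-1)^i(-ib)_{(r)}/\{i!(u-i)!\}$, which we shall not need. For $b\in(0,1]$ and $c>0$, the generalized factorial distribution is

$$
\mathbb P(U_{b,c,r}=u)=\frac{\mathscr C(r,u;b)\,(c)_{(u)}}{(bc)_{(r)}},\qquad u=1,\dots,r. \tag{3}
$$

**Theorem 1** (Favaro et al. [7])**.** *Let $\alpha\in[0,1)$, $\theta>-\alpha$ and $1\le n<N$. Suppose that $X_1,\dots,X_N$ are sampled from $P_{\alpha,\theta}$, and that $(X_1,\dots,X_n)$ contains $m_1$ sample uniques. Then, for $x=0,1,\dots,m_1$,*

$$
\mathbb P(\tau_1=x\mid X_1,\dots,X_n)=\sum_{u=1}^{N-n}\frac{\binom{\frac{\theta+n}{1-\alpha}-1}{x}\binom{u}{m_1-x}}{\binom{\frac{\theta+n}{1-\alpha}-1+u}{m_1}}\;\mathbb P\Big(U_{1-\alpha,\frac{\theta+n}{1-\alpha},N-n}=u\Big), \tag{4}
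$$

*and*

$$
\mathbb E(\tau_1\mid X_1,\dots,X_n)=m_1\frac{(\theta+\alpha+n-1)_{(N-n)}}{(\theta+n)_{(N-n)}}. \tag{5}
$$

The proof is given in Appendix A. As a function of $x$, the ratio of binomial coefficients in (4) is a general hypergeometric distribution (Johnson et al. [8, Chapter 6]).

**Remark 1.** For $\alpha=0$, Equation (2) shows that the mixing variable equals $N-n$, and (4) is a single hypergeometric distribution. For $\alpha>0$, the mixing variable may be read as a random time. The number of unmatched sample uniques evolves like a chain of the type found for $\alpha=0$, with $\theta+n$ replaced by $(\theta+n)/(1-\alpha)$, run on a slower independent clock. Appendix B states and proves this.

## 3. Discussion

We have derived the posterior distribution of $\tau_1$ from the predictive distribution (1), the definition (2) and elementary rules for binomial coefficients. The proof in Favaro et al. [7, Appendix A] requires, besides (2): i) the expansion of the powers of $\tau_1$ through Stirling numbers; ii) the conditional laws of Favaro et al. [6, Lemma 1], summed over the number of new cells and the number of units falling in them; iii) non-central generalized factorial coefficients and a convolution identity for them; iv) the moments of the general hypergeometric distribution, and the identification of a law from its moments. None of these is used here, and no inclusion–exclusion or generating function takes their place. This step-by-step comparison is with [7]; we have not consulted the supplementary proofs of Balocchi et al. [2].

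The two proofs are linked by the matrix $Q$ of Appendix A. It is triangular, with eigenvalues $(\theta+n)/(1-\alpha)-x$ for $x=0,\dots,m_1$, and it is at these points that (2) is applied in [7]. Applying (2) to $Q$ itself removes both the passage to moments and the passage back.

The argument also needs no separate treatment of boundary cases. It never divides by $\alpha$, so it covers the Dirichlet process directly. It does not use the inequality $(\theta+n)/(1-\alpha)-1>m_1$, which corresponds to the parameter restriction on the hypergeometric distribution in [7, Appendix A.2]. That inequality fails, for instance, when $\alpha=0$, $\theta\le1$ and $m_1=n$.

## Appendix A: Proof of Theorem 1

All probabilities and expectations are conditional on $(X_1,\dots,X_n)$. Set

$$
m=m_1,\qquad r=N-n,\qquad b=1-\alpha,\qquad c=\frac{\theta+n}{1-\alpha}.
$$

Then $c>m$, because $\theta+n>n-\alpha\ge n(1-\alpha)$ and $n\ge m$. Let $Q$ be the matrix that acts on vectors $f=(f(0),\dots,f(m))$ by

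$$
(Qf)(x)=(c-x)f(x)+(x+1)f(x+1),\qquad\text{where } f(m+1)=0.
$$

A scalar added to a matrix stands for that multiple of the identity, and $\delta_m$ denotes the unit mass at $m$.

### A.1. A recursion for the sample uniques

Let $S_j$ be the number of sample uniques that do not occur among $X_{n+1},\dots,X_{n+j}$, so that $S_0=m$ and $S_r=\tau_1$. Each of these $S_j$ values occurs exactly once among $X_1,\dots,X_{n+j}$. Hence by (1), given $X_1,\dots,X_{n+j}$,

$$
S_{j+1}=S_j-1\ \text{ with probability }\ \frac{bS_j}{bc+j},\qquad S_{j+1}=S_j\ \text{ otherwise.} \tag{6}
$$

The probabilities $p_j(x)=\mathbb P(S_j=x)$ therefore satisfy

$$
(bc+j)\,p_{j+1}(x)=(bc+j-bx)\,p_j(x)+b(x+1)\,p_j(x+1).
$$

That is,

$$
(bc+j)\,p_{j+1}=(bQ+j)\,p_j,\qquad p_0=\delta_m. \tag{7}
$$

### A.2. A recursion for the general hypergeometric distribution

For integers $u\ge0$ and $0\le x\le m$, let

$$
h_u(x)=\binom{c-1}{x}\binom{u}{m-x}\Big/\binom{c-1+u}{m},
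$$

where the denominator is positive since $c>m$. We claim that

$$
(c+u)\,h_{u+1}=(Q+u)\,h_u,\qquad h_0=\delta_m. \tag{8}
$$

The value of $h_0$ is immediate. Put $y=m-x$. Using in turn $(x+1)\binom{c-1}{x+1}=(c-1-x)\binom{c-1}{x}$, Pascal's rule, and $(u+1)\binom{u}{y-1}=y\binom{u+1}{y}$, we get

$$
\begin{aligned}
\binom{c-1+u}{m}\,\{(Q+u)h_u\}(x)
&=\binom{c-1}{x}\left\{(c+u-x)\binom uy+(c-1-x)\binom u{y-1}\right\}\\
&=\binom{c-1}{x}\left\{(c+u-x)\binom{u+1}y-(u+1)\binom u{y-1}\right\}\\
&=(c+u-m)\binom{c-1}{x}\binom{u+1}{y}.
\end{aligned}
$$

Since $\binom{c-1+u}{m}=\frac{c+u-m}{c+u}\binom{c+u}{m}$, this is (8).

### A.3. Proof of Equation (4) and Equation (5)

Iterating (7) and (8) gives $(bc)_{(r)}\,p_r=(bQ)_{(r)}\,\delta_m$ and $(c)_{(u)}\,h_u=(Q)_{(u)}\,\delta_m$. As (2) is a polynomial identity in one variable, it holds with $Q$ in place of $t$. Thus

$$
p_r=\frac{(bQ)_{(r)}\,\delta_m}{(bc)_{(r)}}
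=\sum_{u=1}^r\frac{\mathscr C(r,u;b)}{(bc)_{(r)}}\,(Q)_{(u)}\,\delta_m
=\sum_{u=1}^r\frac{\mathscr C(r,u;b)\,(c)_{(u)}}{(bc)_{(r)}}\,h_u,
$$

which by (3) is (4).

Finally, (6) gives $\mathbb E(S_{j+1})=\frac{bc-b+j}{bc+j}\,\mathbb E(S_j)$. Hence $\mathbb E(S_r)=m\,(bc-b)_{(r)}/(bc)_{(r)}$, which is (5). $\qquad\square$

## Appendix B: On the mixing variable as a random time

We keep the notation of Appendix A. Consider two independent Markov chains:

i) $(D_u)_{u\ge0}$ starts at $m$. From $D_u=x$ it decreases by one with probability $x/(c+u)$, and otherwise it stays put.

ii) $(K_j)_{j\ge0}$ starts at $0$. From $K_j=u$ it increases by one with probability $b(c+u)/(bc+j)$, and otherwise it stays put.

These are probabilities, because $x\le m<c$, $u\le j$ and $b\le1$. The chain $D$ is (6) with $b=1$, and by (8) the law of $D_u$ is $h_u$. By (1), $K$ evolves as the number of distinct values in a sample from $P_{1-\alpha,\theta+n}$.

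It is known that $K_r$ has the distribution (3) (Pitman [10, Chapter 3]), and Favaro et al. [7, Section 2.3] use this fact for simulation. To verify it, set $\varphi_u=(t)_{(u)}/(c)_{(u)}$ and note that

$$
\frac{b(c+u)}{bc+j}\,\varphi_{u+1}+\frac{j-bu}{bc+j}\,\varphi_u=\frac{bt+j}{bc+j}\,\varphi_u.
$$

Hence $\mathbb E(\varphi_{K_r})=(bt)_{(r)}/(bc)_{(r)}$ for all $t$, and comparing the coefficients of $(t)_{(u)}$ with (2) gives (3).

The precise form of Remark 1 is that, given the sample,

$$
(S_j)_{j\ge0}\overset{d}{=}(D_{K_j})_{j\ge0}. \tag{9}
$$

To see this, condition on $K_0,\dots,K_j$ and $D_0,\dots,D_{K_j}$, with $K_j=u$ and $D_u=x$. The process on the right of (9) decreases by one at its next step if $K$ increases and $D$ then decreases, and otherwise it stays put. A decrease therefore has probability

$$
\frac{b(c+u)}{bc+j}\cdot\frac{x}{c+u}=\frac{bx}{bc+j}.
$$

This depends only on $j$ and $x$, and it agrees with (6). Both processes start at $m$, so (9) follows.
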